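# A Sum-of-Squares Proof of the Marginal MAP Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal MAP value of a graphical model is the maximum, over the marginal polytope, of expected energy plus conditional entropy. We give an elementary proof of this theorem of Liu and Ihler. One use of $\log t\le t-1$ bounds the duality gap below by a sum of squares, which yields the upper bound and the optimizers together. The proof needs neither the equality case of an information inequality nor the theory of exponential families. We also show that the theorem's clause on tied optima holds for joint distributions but can fail for maximum entropy distributions, and we determine exactly when.

## 1 INTRODUCTION

A graphical model describes a large joint distribution through small local factors. Most queries about such a model sum over its variables, maximize over them, or do both. The last kind, *marginal MAP*, asks for the best assignment to some of the variables after the others have been summed out.

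Variational methods begin by rewriting a query as an optimization over marginal distributions. For pure summation and pure maximization these forms are classical (Wainwright and Jordan, 2008). Liu and Ihler (2011, Theorem 4.1) found the form for marginal MAP and built their approximations and message passing algorithms on it. Their proof uses a conditional KL divergence and its equality case, and relies on the maximum entropy principle to pass from distributions to marginals.

In this paper we prove the theorem directly from the definitions. We compare a trial distribution $q$ with a single measure $r$ built from $q$, and show that the duality gap is at least $\sum_x(\sqrt{q(x)}-\sqrt{r(x)})^2$. Optimality then becomes the linear equation $q=r$.

One clause of the original statement needs care. It says that tied optima can be combined with arbitrary weights. We prove this for joint distributions, the setting in which the original proof works. If the combination must also be the maximum entropy distribution of its own marginals, the clause is false. Section 5 gives a counterexample and the exact replacement; the main proof does not depend on that section.

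## 2 BACKGROUND

Let $x=(x_i)_{i\in V}$ range over a finite product set, and let $\mathcal I$ be a family of subsets that covers $V$. A pairwise model on a graph $(V,E)$ has $\mathcal I=V\cup E$. Real-valued tables $\theta_\alpha$ define the model

$$p(x;\theta)\propto\exp\theta(x),\qquad \theta(x)=\sum_{\alpha\in\mathcal I}\theta_\alpha(x_\alpha). \tag{1}$$

For a distribution $q$, write $\mu(q)=\{q(x_\alpha)\}_{\alpha\in\mathcal I}$ for its marginals and $H(x;q)=-\mathbb E_q[\log q(x)]$ for its entropy. Expectations are always taken over the support of $q$.

The *marginal polytope* $\mathbb M$ is the set of all vectors $\mu(q)$. The expected energy depends only on this vector:

$$\mathbb E_q[\theta(x)]=\langle\theta,\tau\rangle:=\sum_{\alpha}\sum_{x_\alpha}\theta_\alpha(x_\alpha)\tau_\alpha(x_\alpha)\qquad\text{whenever }\mu(q)=\tau. \tag{2}$$

For $\tau\in\mathbb M$, let $q_\tau$ be the distribution of largest entropy subject to $\mu(q)=\tau$. It exists by compactness and is unique by strict concavity. We will not need to know its form.

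## 3 MARGINAL MAP

Split $V$ into sum nodes $A$ and max nodes $B$, either of which may be empty. The marginal MAP problem is

$$\Phi_{AB}=\max_{x_B}Q(x_B),\qquad Q(x_B)=\log\sum_{x_A}e^{\theta(x)}. \tag{3}$$

Let $S$ be the set of maximizers of $Q$. For a distribution $c$ on $x_B$, define

$$p_c(x)=c(x_B)\,p(x_A|x_B;\theta)=c(x_B)\,e^{\theta(x)-Q(x_B)}. \tag{4}$$

When $c$ is the point mass at a configuration $b$, we write $p_b$; this is the model clamped at $x_B=b$. The free energy of a joint distribution is

$$F(q)=\mathbb E_q[\theta(x)]+H(x_A|x_B;q)=\mathbb E_q\Big[\log\frac{q(x_B)\,e^{\theta(x)}}{q(x)}\Big]. \tag{5}$$

The duality between (3) and (5) is due to Liu and Ihler (2011), and their journal version (2013, Theorem 2) retains the same proof. Liu and Ihler (2012) extend the formula to influence diagrams. Ping et al. (2015) use the related dual form of powered sums, in which maximization is a zero-temperature limit. The conditional KL argument is the simplest earlier proof we know of, and we compare with it in Section 6.

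Two devices in our proof are classical. Comparing a distribution with a measure of mass at most one is familiar from the source coding bound (Cover and Thomas, 2006, Chapter 5). Taking a square root before applying $\log t\le t-1$ is the usual way to show that KL divergence dominates squared Hellinger distance (Tsybakov, 2009, Section 2.4). We carry out the calculation in full.

## 4 A SUM-OF-SQUARES APPROACH

We state the duality for joint distributions and for the marginal polytope together.

**Theorem 4.1** (Liu and Ihler). *The marginal MAP value satisfies*

$$\Phi_{AB}=\max_q F(q)=\max_{\tau\in\mathbb M}\big\{\langle\theta,\tau\rangle+H(x_A|x_B;q_\tau)\big\}. \tag{6}$$

*The maximizing distributions $q$ are exactly the $p_c$, where $c$ is any convex combination of point masses on $S$. A vector $\tau$ is a maximizer if and only if $q_\tau$ is one of these distributions. In particular, if $S=\{x_B^*\}$, the maximizer $\tau^*$ is unique, with $q_{\tau^*}(x_B)=\delta(x_B=x_B^*)$ and $q_{\tau^*}(x_A|x_B^*)=p(x_A|x_B^*;\theta)$.*

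*Proof.* Given a distribution $q$, set

$$r(x)=q(x_B)\,e^{\theta(x)-\Phi_{AB}}.$$

By (3), $\sum_x r(x)\le1$. Using (5), then $\log t\le t-1$, then $\sum_x(q(x)+r(x))\le2$, we get

$$\Phi_{AB}-F(q)=-2\,\mathbb E_q\Big[\log\sqrt{r/q}\Big]\;\ge\;2-2\sum_x\sqrt{qr}\;\ge\;\sum_x\big(\sqrt q-\sqrt r\big)^2. \tag{7}$$

Thus $F(q)\le\Phi_{AB}$. Equality forces $q=r$, and conversely $q=r$ makes the logarithm vanish. Summing $q=r$ over $x_A$ gives $q(x_B)=q(x_B)e^{Q(x_B)-\Phi_{AB}}$, so the marginal $c(x_B)=q(x_B)$ must be supported on $S$. For any such marginal, $r=p_c$ by (4). Hence the maximizers of $F$ are exactly the stated $p_c$.

By (2), the objective over $\mathbb M$ is $F(q_\tau)$, so it remains to reach $\Phi_{AB}$ with some $q_\tau$. Take $b\in S$ and $\tau=\mu(p_b)$. These marginals force $x_B=b$ under $q_\tau$ as well as under $p_b$, so conditioning on $x_B$ changes neither entropy. The definition of $q_\tau$ now gives

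$$F(q_\tau)=\langle\theta,\tau\rangle+H(x;q_\tau)\;\ge\;\langle\theta,\tau\rangle+H(x;p_b)=F(p_b)=\Phi_{AB}. \tag{8}$$

This proves (6) and the criterion on $\tau$. If $S=\{x_B^*\}$, every maximizer has $q_\tau=p_{x_B^*}$, which determines $\tau=\mu(q_\tau)$. □

The point of the construction is to divide $e^{\theta(x)}$ by the same constant $e^{\Phi_{AB}}$ for every $x_B$. A suboptimal $x_B$ then appears as missing mass in $r$. The equation $q=r$ therefore selects both the optimal configurations and the correct conditional distribution.

The classical dualities for sum-inference and max-inference were not used. They follow from (6) by taking $B=\emptyset$ and $A=\emptyset$, respectively.

## 5 MULTIPLE OPTIMA

Theorem 4.1 shows that every combination $p_c$ of tied optima maximizes $F$, and that every optimal $q_\tau$ is such a combination. It does not say that every such $p_c$ equals some $q_\tau$, and this can fail even on a tree.

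**A counterexample.** Take three binary variables with edges $(13)$ and $(23)$, let $A=\{3\}$ and $B=\{1,2\}$, and set

$$\theta(x)=(\log2)\big(\delta(x_1=x_3)+\delta(x_2=x_3)\big).$$

Then $e^{Q}=5$ when $x_1=x_2$ and $e^Q=4$ otherwise, so $S=\{00,11\}$. Suppose $c$ gives positive weight to both points of $S$, and let $\tau=\mu(p_c)$. Under $p_c$, given either value of $x_3$, the variables $x_1$ and $x_2$ are equal but not constant. Their conditional mutual information $I(x_1;x_2|x_3)$ is therefore positive. The distribution $\tau_{13}\tau_{23}/\tau_3$ also has marginals $\tau$, and its entropy exceeds that of $p_c$ by exactly this amount. So $p_c$ is not a maximum entropy distribution.

By Theorem 4.1 and (8), the maximizers over $\mathbb M$ are precisely the two points $\mu(p_{00})$ and $\mu(p_{11})$. In particular, the set of maximizers need not be convex and the objective need not be concave on $\mathbb M$, contrary to Remarks 1 and 4 in Section 3 of Liu and Ihler (2013). Non-concavity of the marginal MAP entropy term is also noted by Lázaro-Gredilla et al. (2024).

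**Which combinations occur.** The answer depends only on how the factors meet $B$.

**Theorem 5.1.** *Let $c$ be a distribution supported on $S$. Some maximizer $\tau$ of (6) has $q_\tau(x_B)=c(x_B)$ if and only if $c$ has the largest entropy among all distributions on $x_B$ that share its marginals on the sets $\alpha\cap B$, $\alpha\in\mathcal I$.*

*Proof.* Put $\tau=\mu(p_c)$. By Theorem 4.1, we must decide when $p_c=q_\tau$.

Suppose $c$ has the stated property. If $\mu(q)=\tau$, then $q(x_B)$ shares the marginals of $c$ on every $\alpha\cap B$. The chain rule and Theorem 4.1 give

$$H(x;q)=H(x_B;q)+F(q)-\langle\theta,\tau\rangle\le H(x_B;c)+\Phi_{AB}-\langle\theta,\tau\rangle=H(x;p_c).$$

Hence $p_c=q_\tau$.

Conversely, suppose $c'$ shares those marginals and has larger entropy. Regard $d(x)=c'(x_B)-c(x_B)$ as a function of all of $x$. Its marginal on each $\alpha$ vanishes, so $\sum_xd(x)=\sum_xd(x)\theta(x)=0$. Since $p_c>0$ wherever $d<0$, the function $p_c+td$ is a distribution with marginals $\tau$ for small $t>0$.

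Consider the right derivative of its entropy at $t=0$. If $c'$ has mass outside the support of $c$, the derivative is $+\infty$. Otherwise $d$ vanishes off the support of $p_c$, on which $\log p_c=\log c+\theta-\Phi_{AB}$. Writing $N$ for the number of configurations of $x_A$, the derivative is then

$$-N\sum_{x_B:\,c(x_B)>0}(c'-c)\log c\;\ge\;N\big[H(x_B;c')-H(x_B;c)\big]>0,$$

by concavity of entropy. In both cases $p_c\ne q_\tau$. □

For example, if $B$ lies within a single factor, every combination of optima occurs. In the counterexample, no factor contains both max nodes, so only product distributions occur.

The unrestricted clause can also be recovered by changing the objective to $\max\{F(q):\mu(q)=\tau\}$, that is, by representing $\tau$ with a distribution of largest *conditional* entropy. By Theorem 4.1, the maximum is still $\Phi_{AB}$, and the maximizers are exactly the convex combinations $\sum_{b\in S}c(b)\mu(p_b)$.

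## 6 CONNECTIONS TO THE KL PROOF

The proof of Liu and Ihler (2011, 2013) passes through the intermediate quantity $\mathbb E_q[Q(x_B)]$. In effect it splits the gap as

$$\Phi_{AB}-F(q)=\mathbb E_q\big[\Phi_{AB}-Q(x_B)\big]+\mathbb E_q\big[D\big(q(x_A|x_B)\,\|\,p(x_A|x_B;\theta)\big)\big], \tag{9}$$

and asks when each term vanishes. That proof is already short. The simplification here lies in three things needed to complete it.

(i) *The information inequality.* The second term of (9) calls for the nonnegativity of KL divergence together with its equality case, which rests on strict convexity. Display (7) uses only the non-strict scalar bound $\log t\le t-1$.

(ii) *Two tightness conditions.* With (9), one finds the zeros of each term and intersects the two sets, setting aside the configurations with $q(x_B)=0$. In (7) there is one sum of squares, taken over all $x$, including those of probability zero.

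(iii) *The passage to $\mathbb M$.* An optimal joint distribution gives an optimal $\tau$ only once it is related to $q_\tau$, and Section 5 shows that this step is not automatic. The earlier proof leaves it to the correspondence between maximum entropy and exponential families. That correspondence is needed on the boundary of $\mathbb M$, where the natural parameters are infinite. Line (8) replaces it with the definition of $q_\tau$.

Some inequality for the logarithm has to remain: for a single sum node and $B=\emptyset$, Theorem 4.1 is the information inequality itself.

## 7 CONCLUSION

We have derived the marginal MAP duality, the form of its optimizers and the uniqueness statement from the two displays (7) and (8). Tied optima can be mixed freely as joint distributions. Over the marginal polytope, a mixture occurs exactly when its weights form a maximum entropy distribution for the factors restricted to the max nodes.
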